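# Tell-Tales for Learning by Switching Type of Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Stephan introduced three protocols in which a learner switches between requests for positive and for negative data, and separated them by examples. We determine exactly which classes can be learned under each protocol, for every bound on the number of switches, when learners need not be computable. The conditions are two-sided versions of Angluin's tell-tale condition. They show that infinitely many switches add no power under the basic and newtext protocols. For computable learners we prove that they do add power, and this completes the table of inclusions between the criteria. For indexed families, we also characterize computable restart learning with finitely many switches. No arithmetical characterization exists for the other two protocols: computable learnability is $\Pi^1_1$-complete, already among families which a noncomputable learner can learn with one switch.

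## 1 Introduction

After his success with Neptune, Le Verrier proposed that unseen matter close to the Sun disturbs the orbit of Mercury. Observers spent decades looking for the planet Vulcan, and no single fruitless observation could tell them that it was time to stop. An investigator who follows one source of data at a time has to decide when a silent source should be given up for another. We ask for which learning problems these decisions can be made successfully.

In Gold's model [7], a learner has to converge to a program for an unknown language. It reads either a text, which lists the elements, or an informant, which also lists the non-elements. Jain and Stephan [9] let the learner choose in each round between a positive and a negative datum. They considered three kinds of teachers, and their main result is the hierarchy

$$\mathbf{TxtEx}\subset\mathbf{BasicSwEx}\subset\mathbf{NewSwEx}\subset\mathbf{RestartSwEx}=\mathbf{InfEx},$$

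refined by ordinal bounds on the number of switches. Each separation is witnessed by a particular class. Their paper does not describe the learnable classes, and it does not decide whether basic and newtext learners gain from switching infinitely often.

For texts, such a description is due to Angluin [1]: every language $L$ needs a *tell-tale*, a finite subset which is contained in no proper sublanguage of $L$ from the class. Charikar, Pabbaraju and Tewari [4] extended this condition to list identification. Li, Han, Jiang and Gao [10] extended it to contrastive presentations.

For switching, the closest work known to us is that of Harizanov and Stephan [8], who characterized learnability for classes of subspaces of a vector space. In our terminology, their negative results use the fact that a language with neither a positive nor a negative tell-tale prevents learning. A second obstacle, involving two nested languages, appears in the example of [9, Theorem 3.6].

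Beros [2] measured the complexity of learning criteria by their index sets. He placed the standard criteria for texts between the third and fifth levels of the arithmetical hierarchy.

The present paper strengthens the hierarchy theorem of [9] in three ways.

1. **The separating examples are replaced by necessary and sufficient conditions** for arbitrary learners (Sections 3 and 4). For instance, newtext learning is possible iff the class has no members $H\subseteq L$ such that $H$ lacks a positive tell-tale and $L$ lacks a negative one. All three protocols and all bounds on the switches are covered.
2. **The table of inclusions for computable learners is completed** (Corollary 5.2). The missing separation is $\mathbf{BasicSwEx}\not\subseteq\mathbf{RestartSw_*Ex}$: the weakest protocol with unrestricted switching learns a class which the strongest cannot learn with finitely many switches. Unlike the separations in [9], this one is false for arbitrary learners.
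3. **The scope of effective characterizations is determined** for finite and for unrestricted switching. For indexed families, $\mathbf{RestartSw_*Ex}$ has an effective tell-tale characterization (Theorem 3.2). The four corresponding basic and newtext criteria are $\Pi^1_1$-complete (Corollary 5.4).

## 2 Preliminaries

**Notation.** For recursion theory we follow Rogers [13]. As in [9], a *language* is a recursive subset of $\mathbb N$, and an *index* for it is a program for its characteristic function. In particular, every class of languages is countable. An *indexed family* is a uniformly recursive sequence of languages.

The letter $s$ ranges over the signs $+$ and $-$, and $-s$ is the opposite sign. The two *sides* of $L$ are $L^+=L$ and $L^-=\mathbb N-L$. We write $H\subseteq^*L$ if $H-L$ is finite, $\triangle$ for symmetric difference and $\subset$ for proper inclusion. For a class $\mathcal L$ and a finite set $D$, let

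$$\mathcal L[s,D]=\{H\in\mathcal L: D\subseteq H^s\}.$$

Sequences have entries in $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The *content* of a sequence is the set of numbers in it.

**Notation from Learning Theory.** It is convenient to describe a protocol by the sequences of answers which it permits.

**Definition 2.1** (Gold [7]) A *text* for $X$ is an infinite sequence with content $X$. It is *fat* if each element of $X$ occurs infinitely often. A class is in $\mathbf{TxtEx}$ if some computable function on finite sequences converges, on every text for every member $L$, to an index for $L$. The criterion $\mathbf{InfEx}$ is defined likewise, with the characteristic function of $L$ as input.

**Definition 2.2** Finite sequences are called *positions* and infinite sequences *plays*. A *learner* $\mathbf M$ assigns to each position $\sigma$ a request $r(\sigma)\in\{+,-\}$ and a hypothesis $\mathbf M(\sigma)$.

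An entry $x_k$ of a position or play $\pi=x_0x_1\ldots$ is an *$s$-answer* if $r(x_0\ldots x_{k-1})=s$. Let $\mathrm{cnt}_s(\pi)$ be the number of $s$-answers, pauses included, and let $\mathrm{data}_s(\pi)$ be the set of numbers among them. We call $\pi$ *consistent* with $L$ if $\mathrm{data}_s(\pi)\subseteq L^s$ for both signs. A *switch* is a change of the request. A play *ends in $s$* if almost all its requests are $s$.

**Definition 2.3** (Jain and Stephan [9]) A play $\pi$ is *legal* for $L$ if it is consistent with $L$ and meets the condition of the protocol.

(a) *Basic:* if $\pi$ ends in $s$, then $\mathrm{card}(L^s-\mathrm{data}_s(\pi))\le \mathrm{cnt}_{-s}(\pi)$.

(b) *Newtext:* if $\pi$ ends in $s$, then its final uninterrupted run of $s$-answers is a text for $L^s$.

(c) *Restart:* $\mathrm{data}_s(\pi)=L^s$ for each $s$ which is requested infinitely often.

A learner *learns* $\mathcal L$ if its hypotheses converge to an index for $L$ on every play which is legal for some $L\in\mathcal L$.

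The switches can be restricted by a *bound* $a$. The bound $\infty$ is no restriction and is usually omitted. The bound $*$ requires finitely many switches on each of these plays. For an ordinal bound $\alpha$, following Freivalds and Smith [5], the learner carries a counter with initial value $\alpha$. On positions consistent with a member of $\mathcal L$, the counter decreases at each switch and is otherwise unchanged.

For $P\in\{\mathbf{Basic},\mathbf{New},\mathbf{Restart}\}$, the criterion is written $P\mathbf{Sw}_a\mathbf{Ex}$ for computable learners and $P\mathbf{Sw}_a\mathbf{Id}$ for arbitrary learners. Similarly, $\mathbf{TxtId}$ is $\mathbf{TxtEx}$ without computability. Computable learners count with Kleene's ordinal notations, ordered by $\prec$.

**Remark 2.4** These are exactly the plays allowed in [9]. There a basic teacher holds texts $T_s$ for $L^s$ and answers the request $s$ in round $k$ by $T_s(k)$. Thus $\mathrm{cnt}_{-s}(\pi)$ entries of $T_s$ are never transmitted, and they can accommodate that many missing elements. A restart teacher transmits the first unused entry of $T_s$, which gives (c). Condition (b) is the original one.

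**Proposition 2.5** (Jain and Stephan [9, Sections 3 and 4])

(a) $\mathbf{BasicSw}_a\mathbf{Ex}\subseteq\mathbf{NewSw}_a\mathbf{Ex}\subseteq\mathbf{RestartSw}_a\mathbf{Ex}$ *for every bound $a$.*

(b) $\mathbf{NewSw}_\alpha\mathbf{Ex}=\mathbf{RestartSw}_\alpha\mathbf{Ex}$ *for every notation $\alpha$.*

(c) $\mathbf{NewSw_1Ex}\not\subseteq\mathbf{BasicSwEx}$ *and* $\mathbf{RestartSw_*Ex}\not\subseteq\mathbf{NewSwEx}$.

(d) $\mathbf{BasicSw}_\alpha\mathbf{Ex}\not\subseteq\mathbf{RestartSw}_\beta\mathbf{Ex}$ *for $\beta\prec\alpha$.*

We need a two-sided form of the locking sequence argument. Fix a learner, a position $\sigma$ and sets $X_+,X_-$. An extension of $\sigma$ is *admissible* if, for both signs, its new $s$-answers lie in $X_s\cup\{\#\}$. An admissible play is *full* if, for each $s$ requested infinitely often, every element of $X_s$ occurs infinitely often as an $s$-answer. Every admissible position extends to a full play: answer the requests of sign $s$ by the successive entries of a fat text for $X_s$.

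**Proposition 2.6** (Based on Blum and Blum [3]) *If a function $g$ on positions converges on every full play, then there is an admissible position $\tau$ such that $g$ is constant on the admissible extensions of $\tau$.*

**Proof.** Suppose not, and fix fat texts for $X_+$ and $X_-$. Build an admissible play in stages. At stage $j$, first extend the position so that the value of $g$ changes. Then treat each sign $s$ in turn: if the current position has an admissible extension with request $s$, pass to it and append the $j$-th entry of the text for $X_s$. If this is ever impossible, then $s$ is never requested again. So the play is full, and $g$ diverges on it. ∎

If all requests are positive, this gives the usual statement. Suppose a function converges to an index for $L$ on all texts for $X$. Then it has a *locking sequence* over $X\cup\{\#\}$, on all of whose extensions over $X\cup\{\#\}$ it outputs the same index for $L$.

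## 3 Characterizing the Concepts

This section treats finite and unrestricted switching. The basic protocol loses data, so it needs tell-tales which tolerate omissions. Incomplete texts were studied in [6, 12], and tell-tales which survive the loss of boundedly many points also occur in [10].

**Definition 3.1** Let $L\in\mathcal L$. A finite set $D\subseteq L^s$ is an *$(s,n)$-tell-tale* for $L$ in $\mathcal L$ if no $H\in\mathcal L-\{L\}$ satisfies

$$\mathrm{card}(D-H^s)\le n\quad\text{and}\quad\mathrm{card}(H^s-L^s)\le n.$$

For $n=0$ we speak of an *$s$-tell-tale*, or of a positive or negative tell-tale. The language $L$ is *$s$-robust* in $\mathcal L$ if it has an $(s,n)$-tell-tale for every $n$.

(a) $\mathcal L$ is *split* if, for all $H,L\in\mathcal L$ with $H\subseteq L$, the language $H$ has a positive tell-tale or $L$ has a negative tell-tale.

(b) $\mathcal L$ is *robustly split* if, for all $H,L\in\mathcal L$ with $H\subseteq^*L$, the language $H$ is $+$-robust or $L$ is $-$-robust.

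The case $H=L$ is included in (a) and (b). Both properties pass to subclasses. Note also that an $(s,n+1)$-tell-tale is an $(s,n)$-tell-tale.

We begin with the restart protocol. The necessity in part (a) is essentially the obstacle used in [8].

**Theorem 3.2** (a) $\mathcal L\in\mathbf{RestartSw_*Id}$ *iff every member of $\mathcal L$ has a positive or a negative tell-tale.*

(b) *An indexed family $L_0,L_1,\ldots$ is in $\mathbf{RestartSw_*Ex}$ iff there is a limit-computable map $i\mapsto(s_i,D_i)$ such that $D_i$ is an $s_i$-tell-tale for $L_i$.*

**Proof.** Let $\mathbf M$ learn $\mathcal L$ with finitely many switches, and let $L\in\mathcal L$. Apply Proposition 2.6 to the empty position, with $X_s=L^s$ and $g=(r,\mathbf M)$. This gives a position $\tau$ consistent with $L$ such that request and hypothesis are constant on all extensions consistent with $L$.

For any such $\tau$, the hypothesis is an index for $L$. Put $s=r(\tau)$ and $D=\mathrm{data}_s(\tau)$. If $H\in\mathcal L$ and $D\subseteq H^s\subseteq L^s$, then $\tau$ is consistent with $H$. Following $\tau$ by a text for $H^s$ gives a legal play for $H$ on which the hypothesis does not change. Hence $H=L$, and $D$ is an $s$-tell-tale. In (b), the defining property of $\tau$ is $\Pi^0_1$ in $i$ and $\tau$, so the least such $\tau$ can be computed in the limit.

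Conversely, list the class as $L_0,L_1,\ldots$ and fix convergent approximations to the pairs $(s_i,D_i)$, computable ones in (b). In round $t$, the learner takes the least $i\le t$ such that the position is consistent with $L_i$, or $i=t$ if there is none. It conjectures $L_i$. If all elements of the current approximation to $D_i$ have occurred, as answers of either sign, it requests the current approximation to $s_i$. Otherwise it requests $+$ for even $t$ and $-$ for odd $t$.

On a legal play for $L\in\mathcal L$, the number $i$ converges. If some element of $D_i$ never occurred, both signs would be requested infinitely often, and then every number would occur. So all of $D_i$ occurs and the play ends in $s=s_i$. Consistency with $L$ and $L_i$ now gives $D_i\subseteq L^s\subseteq L_i^s$, whence $L=L_i$. ∎

The remaining learners in Sections 3 and 4 all form their hypotheses in the same way.

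**Definition 3.3** An *$(s,n)$-sample* of $L$ is a set $X\subseteq L^s$ with $\mathrm{card}(L^s-X)\le n$. For $L\in\mathcal K$, this sample *determines* $L$ in $\mathcal K$ if there is a finite $D\subseteq X$ such that $L$ is the only $H\in\mathcal K$ with $D\subseteq H^s$ and $\mathrm{card}(H^s-X)\le n$.

The $(s,0)$-sample $L^s$ determines $L$ iff $L$ has an $s$-tell-tale. If $D$ is an $(s,n)$-tell-tale for $L$, then every $(s,n)$-sample $X$ of $L$ determines $L$, as witnessed by $D\cap X$.

**Lemma 3.4** *For all $\mathcal K,s,n$ there is a function $h_{\mathcal K,s,n}$ on finite sets with the following property. If an $(s,n)$-sample $X$ determines $L$ in $\mathcal K$, then $h_{\mathcal K,s,n}$ converges to an index for $L$ along every nondecreasing sequence of finite sets with union $X$.*

**Proof.** List the countably many triples $(L_j,X_j,D_j)$ which satisfy Definition 3.3. On input $Y$, output a fixed index for $L_j$, where $j$ is least with $D_j\subseteq Y\subseteq X_j$; output $0$ if there is no such $j$. As $Y$ grows to $X$, this $j$ converges to the least one with $D_j\subseteq X\subseteq X_j$. Then $D_j\subseteq L^s$ and $\mathrm{card}(L^s-X_j)\le n$, so $L=L_j$. ∎

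The next lemma supplies the necessary conditions for both remaining protocols. It places no restriction on the switches.

**Lemma 3.5** (a) *If $\mathbf M$ learns $\mathcal K$ under the newtext protocol, then $\mathcal K$ is split.*

(b) *Let $\mathbf M$ learn $\mathcal K$ under the basic protocol. Suppose that for every $m$ there is a position $\sigma_m$ which is consistent with all members of $\mathcal K$ and has at least $m$ answers of each sign. Then $\mathcal K$ is robustly split.*

**Proof.** Suppose that $H,L\in\mathcal K$ violate the conclusion. Choose $n$ such that $H$ has no $(+,n)$-tell-tale and $L$ has no $(-,n)$-tell-tale, taking $n=0$ in (a). For each $k$ there are $H_k\ne H$ and $L_k\ne L$ in $\mathcal K$ such that each of the sets

$$(H\cap[0,k])-H_k,\qquad H_k-H,\qquad (L^-\cap[0,k])-L_k^-,\qquad L-L_k$$

has at most $n$ elements. Passing to subsequences, assume that $H_k$ and $L_k$ converge pointwise to sets $H'$ and $L'$. These differ from $H$ and $L$, respectively, in at most $2n$ places. Hence

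$$F=(H\triangle H')\cup(L\triangle L')\cup(H-L)$$

is finite. Put $m=\mathrm{card}(F)+2n$. In (a) we have $m=0$, and we let $\sigma$ be empty. In (b) let $\sigma=\sigma_m$. In both cases the following holds.

> (∗) Let a play extend $\sigma$ and be consistent with $G\in\mathcal K$. It is legal for $G$ if it has infinitely many switches. It is also legal for $G$ if it ends in $s$ and all but at most $m$ elements of $G^s$ occur in it infinitely often.

Consider the admissible extensions of $\sigma$ for $X_+=H-F$ and $X_-=L^--F$. They are consistent with both $H$ and $L$, because $H-L\subseteq F$. Outside $F$, the sets $H_k$ and $L_k$ converge to $H$ and $L$. Therefore each admissible position is also consistent with $H_k$ and $L_k$ for almost all $k$.

*Case 1: $H\ne L$.* No admissible play has infinitely many switches, since it would be legal for both languages. By Proposition 2.6, the request is constant on the admissible extensions of some admissible $\tau$. Assume that it is $+$; for $-$, argue in the same way with $L^-$ and $L_k^-$.

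By (∗), every full play through $\tau$ is legal for $H$. Applying Proposition 2.6 again, extend $\tau$ so that all its admissible extensions have the same hypothesis, an index for $H$. Choose $k$ such that $\tau$ is consistent with $H_k$, and continue $\tau$ by a fat text for $X_+\cap H_k$. This text omits at most $n+\mathrm{card}(F)$ elements of $H_k$. So the play is legal for $H_k$, but $\mathbf M$ converges to an index for $H$, a contradiction.

*Case 2: $H=L$.* By (∗), all full plays are legal for $H$. Take an admissible $\tau$ whose admissible extensions all have the same hypothesis, an index for $H$. Choose $k$ such that $\tau$ is consistent with $H_k$ and $L_k$, and put

$$E=F\cup(H_k-H)\cup(H-L_k),\qquad Y_+=H_k-E,\qquad Y_-=L_k^--E.$$

Then $\mathrm{card}(E)\le m$, and $Y_s\subseteq X_s\cap H_k^s\cap L_k^s$ for both signs. Continue $\tau$ by answering the requests of sign $s$ with the successive entries of a fat text for $Y_s$. The play is admissible and consistent with $H_k$ and $L_k$. By (∗), it is legal for $L_k$ if it ends in $-$, and legal for $H_k$ otherwise. Again $\mathbf M$ converges to an index for $H$, a contradiction. ∎

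**Theorem 3.6** *The following are equivalent:* (a) $\mathcal L\in\mathbf{NewSw_*Id}$; (b) $\mathcal L\in\mathbf{NewSwId}$; (c) *$\mathcal L$ is split.*

**Proof.** By Lemma 3.5 it remains to derive (a) from (c). Fix a listing of $\mathcal L$. Give $K\in\mathcal L$ the sign $-$ if some $H\in\mathcal L$ with $H\subseteq K$ has no positive tell-tale, and the sign $+$ otherwise. At a position $\sigma$, the learner requests the sign $s$ of the first member consistent with $\sigma$ and outputs $h_{\mathcal L,s,0}(\mathrm{data}_s(\sigma))$.

On a legal play for $L\in\mathcal L$, the first consistent member converges to some $K$. The play ends in the sign $s$ of $K$, and its $s$-data are $L^s$. Thus $L^s\subseteq K^s$. If $s=+$, then $L\subseteq K$, so $L$ has a positive tell-tale. If $s=-$, then $H\subseteq K\subseteq L$ for some $H$ without a positive tell-tale, so $L$ has a negative one. In both cases Lemma 3.4 gives convergence to an index for $L$. ∎

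Under the basic protocol, a learner may try to keep its losses small by making its switches depend on the speed of the teacher. The following lemma shows that, when a switch is really needed, a fixed finite set of data allows the teacher to bring it about arbitrarily late.

**Lemma 3.7** *Let $\mathbf M$ learn $\mathcal K$ under the basic or the newtext protocol. Let $\sigma$ be consistent with all members of $\mathcal K$, and let $s$ be requested infinitely often on $\sigma\#^\infty$. Let $n\le\mathrm{cnt}_{-s}(\sigma)$, with $n=0$ in the newtext case. Suppose that an $(s,n)$-sample $X$ of $L\in\mathcal K$ does not determine $L$ in $\mathcal K$.*

*Then there is a finite $D\subseteq X$ such that, for every $m$, some position $\tau$ extending $\sigma$ has these properties:*

- *$\tau$ is consistent with all members of $\mathcal K[s,D]$;*
- $\mathrm{cnt}_s(\tau)\ge m$;
- *$\tau\#^\infty$ ends in $-s$.*

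**Proof.** Call an extension of $\sigma$ a *$D$-extension* if its new $s$-answers lie in $D\cup\{\#\}$ and its other new answers are pauses. Such an extension is consistent with all members of $\mathcal K[s,D]$. Say that a position $\tau$ *returns* if $s$ is requested infinitely often on $\tau\#^\infty$. If the conclusion fails, then each finite $D\subseteq X$ has a number $m(D)$ such that every $D$-extension with at least $m(D)$ $s$-answers returns.

Define a function $\mathbf N$ on sequences over $X\cup\{\#\}$ by simulating $\mathbf M$ from $\sigma$. When the entry $y_j$ arrives, let $D$ be the content of $y_0\ldots y_j$. For each of $y_0,\ldots,y_j$ in turn, append pauses until the simulated position has request $s$ and at least $m(D)$ $s$-answers, and then append that entry. Finally, output the hypothesis of $\mathbf M$. The position $\sigma$ returns, and so does the position reached after each appended $y_i$. Hence every wait terminates.

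On a text for $Y\subseteq X$, the simulation produces a play which requests $s$ infinitely often. Its new data are exactly the elements of $Y$, each given infinitely often as an $s$-answer. If $Y$ is an $(s,n)$-sample of $H\in\mathcal K$, this play is legal for $H$, and $\mathbf N$ converges to an index for $H$.

In particular, $\mathbf N$ has a locking sequence for $X$, with an index for $L$ as output. Let $D$ be its content. Suppose that $H\in\mathcal K$, $D\subseteq H^s$ and $\mathrm{card}(H^s-X)\le n$. The locking sequence extends to a text for $H^s\cap X$, which is an $(s,n)$-sample of $H$. It follows that $H=L$. So $X$ determines $L$, contrary to the assumption. ∎

**Theorem 3.8** *The following are equivalent.*

(a) $\mathcal L\in\mathbf{BasicSw_*Id}$.

(b) $\mathcal L\in\mathbf{BasicSwId}$.

(c) *There is a sign $s$ such that every $L\in\mathcal L$ without an $s$-tell-tale has a finite $D\subseteq L^s$ for which $\mathcal L[s,D]$ is robustly split.*

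**Proof.** Clearly (a) implies (b). Assume (b), and choose a sign $s$ which the learner requests infinitely often on $\#^\infty$. Given $L$ without an $s$-tell-tale, apply Lemma 3.7 with empty $\sigma$, $n=0$ and $X=L^s$, obtaining $D$. After padding with pauses, the resulting positions have arbitrarily many answers of both signs. By Lemma 3.5(b), $\mathcal L[s,D]$ is robustly split.

Now assume (c), by symmetry with the sign $+$. The learner requests $+$ and outputs $h_{\mathcal L,+,0}(\mathrm{data}_+(\sigma))$ until the class $\mathcal L[+,\mathrm{data}_+(\sigma)]$ is robustly split. Consider a legal play for $L\in\mathcal L$. If this first phase never ends, then the play is a text for $L$. Since subclasses of robustly split classes are robustly split, (c) implies that $L$ has a positive tell-tale. So the learner succeeds.

Otherwise the learner fixes the robustly split class $\mathcal K$ which it has reached, together with a listing of it. Note that $L\in\mathcal K$. Give $K\in\mathcal K$ the sign $-$ if some $H\in\mathcal K$ with $H\subseteq^*K$ is not $+$-robust in $\mathcal K$, and the sign $+$ otherwise. From now on the learner requests the sign $s$ of the first member of $\mathcal K$ consistent with the position $\sigma$. It outputs $h_{\mathcal K,s,n}(\mathrm{data}_s(\sigma))$, where $n=\mathrm{cnt}_{-s}(\sigma)$.

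The first consistent member converges to some $K$, so $s$ and $n$ converge too. The $s$-data of the play form an $(s,n)$-sample of $L$, and hence $L^s\subseteq^*K^s$. If $s=+$, then $L\subseteq^*K$, so $L$ is $+$-robust. If $s=-$, then $H\subseteq^*K\subseteq^*L$ for some $H$ which is not $+$-robust, so $L$ is $-$-robust. In both cases the sample determines $L$ in $\mathcal K$, and Lemma 3.4 applies. ∎

**Corollary 3.9**

$$\mathbf{TxtId}\subset\mathbf{BasicSw_*Id}=\mathbf{BasicSwId}\subset\mathbf{NewSw_*Id}=\mathbf{NewSwId}\subset\mathbf{RestartSw_*Id}\subset\mathbf{RestartSwId}.$$

**Proof.** The first and last inclusions hold by definition. The second holds because newtext-legal plays are basic-legal. The third follows by taking $H=L$ in Definition 3.1(a). The first three separating classes below are those of [9], and they can now be checked without reference to learners. Let $O$ be the set of odd numbers.

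- Among the sets with at most one non-element, each has a negative tell-tale, but $\mathbb N$ has no positive one.
- Among the finite and cofinite sets, only the cofinite ones lack positive tell-tales and only the finite ones lack negative ones. So this class is split. It fails Theorem 3.8(c), because a robustly split class cannot contain two distinct sets with finite symmetric difference.
- In the class of all sets $O-\{x\}$ and $O\cup\{0,x\}$ with $x\in\mathbb N$, each member has a tell-tale of some sign. The pair $O\subset O\cup\{0\}$ shows that the class is not split.
- In the class consisting of $O$ and all $O\triangle\{x\}$, the set $O$ has no tell-tale of either sign. But every class is in $\mathbf{RestartSwId}$: alternate the requests and conjecture the first consistent member. ∎

## 4 Bounding the Number of Switches

Ordinal bounds are characterized by iterating the tell-tale condition with alternating signs. Ranks of a similar kind describe mind changes (Luo and Schulte [11]), and a finite one-sided iteration of tell-tales describes list identification [4].

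**Definition 4.1** The following notions are defined by recursion on the ordinal $\alpha$.

(a) $\mathcal K$ is *$(s,\alpha)$-split* if, for every $L\in\mathcal K$ without an $s$-tell-tale in $\mathcal K$, there are a finite $D\subseteq L^s$ and $\beta<\alpha$ such that $\mathcal K[s,D]$ is $(-s,\beta)$-split.

(b) $\mathcal K$ is *$(s,n,\alpha)$-split* if every $(s,n)$-sample of an $L\in\mathcal K$ which does not determine $L$ in $\mathcal K$ has a finite subset $D$ such that

$$\text{for every } m \text{ there is } \beta<\alpha \text{ for which } \mathcal K[s,D] \text{ is } (-s,m,\beta)\text{-split}.\tag{1}$$

For $\alpha=0$, part (a) is Angluin's condition on side $s$. In (b), the numbers $n$ and $m$ count the elements which may be lost before and after the next switch.

**Theorem 4.2** *Let $\alpha$ be an ordinal.*

(a) $\mathcal L\in\mathbf{NewSw}_\alpha\mathbf{Id}$ *iff* $\mathcal L\in\mathbf{RestartSw}_\alpha\mathbf{Id}$ *iff $\mathcal L$ is $(s,\alpha)$-split for some $s$.*

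(b) $\mathcal L\in\mathbf{BasicSw}_\alpha\mathbf{Id}$ *iff $\mathcal L$ is $(s,0,\alpha)$-split for some $s$.*

**Proof.** We may assume that $\mathcal L$ is nonempty. We first prove (b).

Let $\mathcal L$ be $(s,0,\alpha)$-split. The learner keeps a state $(\mathcal K,s,n,\gamma)$, initially $(\mathcal L,s,0,\alpha)$. Here $s$ is its request, $n$ is the number of $(-s)$-answers so far and $\gamma$ is its counter. The class $\mathcal K$ is $(s,n,\gamma)$-split and contains the target. At the position $\sigma$, the hypothesis is $h_{\mathcal K,s,n}(\mathrm{data}_s(\sigma))$.

After each answer, the learner tests whether some $D\subseteq\mathrm{data}_s(\sigma)$ satisfies (1) with $\gamma$ in place of $\alpha$. If so, it takes $m=\mathrm{cnt}_s(\sigma)$ and a corresponding $\beta<\gamma$, and moves to the state $(\mathcal K[s,D],-s,m,\beta)$. On a legal play there is a last state. For this state, the $s$-data of the play form an $(s,n)$-sample of the target, and no finite subset of it passes the test. So the sample determines the target in $\mathcal K$, and the learner succeeds.

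Conversely, let $\mathbf M$ learn $\mathcal L$ with bound $\alpha$. Because of the counter, every play consistent with a member of $\mathcal L$ has finitely many switches. In particular $\#^\infty$ ends in some sign. It suffices to apply the following claim to the empty position.

**Claim.** Let $\sigma$ be consistent with all members of $\mathcal K\subseteq\mathcal L$, and let the counter at $\sigma$ be at most $\gamma$. If $\sigma\#^\infty$ ends in $s$ and $n\le\mathrm{cnt}_{-s}(\sigma)$, then $\mathcal K$ is $(s,n,\gamma)$-split.

**Proof of Claim.** Use induction on $\gamma$. Let $X$ be an $(s,n)$-sample of $L\in\mathcal K$ which does not determine $L$, and take $D$ from Lemma 3.7. Given $m$, that lemma provides $\tau$ with $\mathrm{cnt}_s(\tau)>\max\{m,\mathrm{cnt}_s(\sigma)\}$. Pad $\tau$ with pauses until its request is $-s$. There is a switch between $\sigma$ and $\tau$, and $\tau$ is consistent with $L$. So the counter at $\tau$ is some $\beta<\gamma$. By the induction hypothesis, $\mathcal K[s,D]$ is $(-s,m,\beta)$-split. □

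For (a), repeat both arguments with $n$ and $m$ fixed at $0$. This turns Definition 4.1(b) into Definition 4.1(a). The constructed learner works under both protocols, since a legal play for $L$ which ends in $s$ has $s$-data $L^s$. The claim holds for newtext learners by the newtext case of Lemma 3.7. Finally, a restart learner with an ordinal counter is a newtext learner. Indeed, its newtext-legal plays for members of $\mathcal L$ have finitely many switches and are therefore restart-legal. ∎

## 5 Computable Learners

Both constructions in this section use cylinders to neutralize the loss of data, as in [9, Corollary 4.2]. Fix an effectively given infinite set $A$ of *labels* and a computable bijection $\langle\cdot,\cdot,\cdot\rangle:\mathbb N\times A\times\mathbb N\to\mathbb N$. The number $\langle e,\ell,y\rangle$ lies in *column* $e$ and carries the label $\ell$. For $V\subseteq A$, put $V^+=V$, $V^-=A-V$ and

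$$[e,V]=\{\langle e,\ell,y\rangle:\ell\in V,\ y\in\mathbb N\}.$$

All sets $V$ used below are nonempty. Our learners therefore begin by requesting $+$ until a number arrives, which reveals $e$. A label is *seen on side $s$* once a number of column $e$ with this label has occurred as an $s$-answer. If a basic-legal play for $[e,V]$ ends in $s$, then the labels eventually seen on side $s$ are exactly those in $V^s$.

The first theorem shows that both equalities of Corollary 3.9 fail for computable learners.

**Theorem 5.1** *There is an indexed family in $\mathbf{BasicSwEx}-\mathbf{RestartSw_*Ex}$.*

**Proof.** Read the values of the partial computable functions $\varphi_e$ as signs. Let $f(e,t)$ be the opposite of $\varphi_e(e,u)$ for the largest $u\le t$ such that this computation halts within $t$ steps. If there is no such $u$, let $f(e,t)=+$. Then $f$ is computable. For every limit-computable $g:\mathbb N\to\{+,-\}$, there is an $e$ with $f(e,t)=-g(e)$ for almost all $t$.

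The labels are $p_t^s$ and $q_t^s$, for all $t$ and $s$. Let $C$ be the set of labels with superscript $+$. Given $e$ and $t$, put $s=f(e,t)$ and obtain $V_{e,t}$ from $C$ as follows:

- move $p_t^{-s}$ to side $s$;
- if there is a least $u>t$ with $f(e,u)\ne s$, move $q_u^s$ to side $-s$.

Whether $q_u^s$ is moved depends only on $f(e,0),\ldots,f(e,u)$ and $t$. So the sets $[e,C]$ and $[e,V_{e,t}]$ form an indexed family.

Having found $e$, the learner keeps a pointer $v$, initially $0$, and requests $s=f(e,v)$. Meanwhile it searches for the least $u>v$ with $f(e,u)\ne s$. Once it has found $u$ and seen $q_u^s$ on side $s$, it sets $v=u$. It conjectures $[e,C]$ until some label $p_t^{\pm}$ is seen on the side opposite to its superscript. From then on it conjectures $[e,V_{e,t}]$.

If the target is $[e,C]$, no such label is seen and the conjecture is correct. Let the target be $[e,V_{e,t}]$, and let $v^*$ be the first point of the maximal interval around $t$ on which $f(e,\cdot)$ is constant. No label $q_u^\pm$ with $u\le t$ has been moved. Hence the pointer cannot remain forever at a value below $v^*$, and it reaches $v^*$. It never leaves $v^*$, since either the next $u$ does not exist or the required label has been moved. So the play ends in $s=f(e,t)$, and $p_t^{-s}$ is eventually seen on side $s$. Thus the family is in $\mathbf{BasicSwEx}$.

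If the family were in $\mathbf{RestartSw_*Ex}$, Theorem 3.2(b) would give a limit-computable $g$ such that $[e,C]$ has a $g(e)$-tell-tale for every $e$. Choose $e$ with $f(e,t)=-g(e)$ for almost all $t$, and put $s=g(e)$. For all large $t$ we have $V_{e,t}^s=C^s-\{p_t^s\}$. Hence $[e,C]$ has no $s$-tell-tale, a contradiction. ∎

Order the protocols by $\mathbf{Basic}<\mathbf{New}<\mathbf{Restart}$. Extend $\prec$ by $\alpha\prec *\prec\infty$ for all notations $\alpha$.

**Corollary 5.2** *Let $P,Q$ be protocols and let $a,b$ be comparable bounds. Then $P\mathbf{Sw}_a\mathbf{Ex}\subseteq Q\mathbf{Sw}_b\mathbf{Ex}$ iff $a\preceq b$ and at least one of the following holds:*

(i) $P\le Q$;

(ii) $a=0$;

(iii) *$a$ is an ordinal notation and $Q=\mathbf{New}$.*

*In particular, $\mathbf{RestartSw_*Ex}$ is incomparable with each of $\mathbf{BasicSwEx}$ and $\mathbf{NewSwEx}$.*

**Proof.** The inclusions follow from Proposition 2.5(a,b) and the fact that the protocols agree on plays without switches.

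If $b\prec a$, then $\mathbf{BasicSw}_a\mathbf{Ex}\not\subseteq\mathbf{RestartSw}_b\mathbf{Ex}$. For a notation $a$ this is Proposition 2.5(d). For $a=*$, apply that proposition to $b+1$ and $b$. For $a=\infty$, use Theorem 5.1.

Finally, suppose that (i)–(iii) all fail. Then either $Q=\mathbf{Basic}<P$ and $a\succeq1$, or $Q=\mathbf{New}$, $P=\mathbf{Restart}$ and $a\succeq *$. Proposition 2.5(c) covers both cases. ∎

In view of Theorem 3.2(b), one might expect effective versions of Theorems 3.6 and 3.8. The next construction shows that no arithmetical versions exist. A *tree* is a set of finite strings of numbers which is closed under prefixes, and $\sqsubseteq$ is the prefix relation.

**Theorem 5.3** *From a program for a computable tree $T$ one can compute an indexed family $\mathcal L_T$ with the following properties.*

(a) $\mathcal L_T\in\mathbf{BasicSw_1Id}$.

(b) *If $T$ is well-founded, then $\mathcal L_T\in\mathbf{BasicSw_*Ex}$.*

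(c) *If $T$ has an infinite branch, then $\mathcal L_T\notin\mathbf{NewSwEx}$.*

(d) *If $\mathcal L_T\in\mathbf{RestartSw}_\alpha\mathbf{Ex}$, then $T$ is well-founded and its rank is at most the ordinal denoted by $\alpha$.*

**Proof.** Add all strings of length at most $1$ to $T$. This does not affect well-foundedness and does not lower the rank. List $T$ computably and without repetition, so that each node follows its proper prefixes. Nodes of even length have sign $+$, and nodes of odd length have sign $-$.

The labels are $z_0$, $z_1$, $p_\nu^s$ for $\nu\in T$, and $q_j^s$ for $j\in\mathbb N$. Choose the coding so that $\langle e,q_j^s,y\rangle\ge j$. For $i=0,1$, let $C_i$ consist of $z_i$ and all labels with superscript $+$. For a node $\nu$ of sign $s$ and $u\le t$, define $V(\nu,u,t)$ by specifying its side $s$:

$$V(\nu,u,t)^s=\{p_\mu^s:\mu\sqsubseteq\nu\}\cup\{q_j^s:j\notin\{u,t\}\}.$$

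Let $\mathbf M_0,\mathbf M_1,\ldots$ be an effective list of the partial computable learners. Column $e$ is used to force switches of $\mathbf M_e$ along the edges of $T$.

**Construction for column $e$.** The nodes become *active* one at a time, in the order of the list. The root becomes active at stage $0$. When a node $\nu$ ceases to be active, it receives a position $\sigma_\nu$. The *starting position* of a node is the position received by its parent, or the empty position for the root.

At stage $t$, let $\nu$ be the active node. Let $s$ be its sign, $u$ the stage at which it became active and $\sigma$ its starting position.

(1) Put $V_{e,t}=V(\nu,u,t)$.

(2) Look for a sequence $\rho$ over $[e,V(\nu,u,u)]^s\cup\{\#\}$ such that $\mathbf M_e$ requests $-s$ at $\sigma\rho$ and requests $s$ at $\sigma\rho'$ for all proper prefixes $\rho'$ of $\rho$. In this search, bound the length of $\rho$, its entries and the running times by $t$.

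(3) If such a $\rho$ is found, put $\sigma_\nu=\sigma\rho$ and make the next node active at stage $t+1$. Otherwise $\nu$ remains active.

Let $\mathcal L_T$ consist of all $[e,C_0]$, $[e,C_1]$ and $[e,V_{e,t}]$. Each stage is a finite computation, so this is an indexed family, uniformly in $T$.

**Claim 1.** Let $\mathbf M_e$ be total, and let $\nu$ become active at stage $u$. Its starting position is consistent with $[e,V(\nu,u,t)]$ for all $t\ge u$. Moreover, every defined $\sigma_\mu$ is consistent with $[e,C_0]$ and $[e,C_1]$.

**Proof of Claim.** Let $s$ be either sign. A number appended as an $s$-answer either carries a label with superscript $s$ in column $e$, or lies outside that column, in which case $s=-$. This proves the second assertion.

The starting position of $\nu$ was built for proper prefixes of $\nu$, before stage $u$. Its $s$-answers in column $e$ therefore carry labels $p_\mu^s$ with $\mu\sqsubseteq\nu$ or $q_j^s$ with $j<u$. These lie on side $s$ of $V(\nu,u,t)$, whatever the sign of $\nu$ is. □

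**Claim 2.** If $\mathbf M_e$ learns $\mathcal L_T$ under the newtext protocol, then in column $e$ every $\sigma_\nu$ is defined.

**Proof of Claim.** Otherwise some $\nu$, with sign $s$ and starting position $\sigma$, becomes active at a stage $u$ and stays active forever. Then $H_t=[e,V(\nu,u,t)]$ belongs to $\mathcal L_T$ for all $t\ge u$, and $H_t^s\subset H_u^s$ for $t>u$.

Since the search never succeeds, $\mathbf M_e$ requests $s$ on all extensions of $\sigma$ over $H_u^s\cup\{\#\}$. By Claim 1, $\sigma$ followed by any text for $H_t^s$ is legal for $H_t$. Take a locking sequence for $H_u^s$ of the function $\rho\mapsto\mathbf M_e(\sigma\rho)$. For large $t$, none of its entries carries the label $q_t^s$, so it extends to a text for $H_t^s$. On this text the function converges to an index for $H_u$, a contradiction. □

**Verification of (c) and (d).** Let $\mathbf M_e$ learn $\mathcal L_T$ under the newtext protocol. Each $\sigma_\nu$ extends the position of the parent of $\nu$ and has the opposite request. Along an infinite branch, these positions would form a play with infinitely many switches. By Claim 1, this play would be legal for both $[e,C_0]$ and $[e,C_1]$, which is impossible. This proves (c).

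In (d), Proposition 2.5(b) gives a newtext learner $\mathbf M_e$ with bound $\alpha$. Its counter at $\sigma_\nu$ is at most $\alpha$ and strictly decreases from each node to its children. This bounds the rank of $T$.

**The hypotheses for (a) and (b).** Suppose that $e$ has been found. In round $k$, let $s$ be the current request and $Y$ the set of labels seen on side $s$. Both learners use the following computable rules, and output $0$ if the applicable rule yields no unique conjecture.

(R1) If $Y$ contains a label $q_t^{-s}$, conjecture $[e,V_{e,t}]$ for the largest such $t$.

(R2) Otherwise, if $Y$ contains some $z_i$, conjecture the set $[e,C_j]$ with $z_i\in C_j^s$.

(R3) Otherwise, take the longest $\nu$ with $p_\nu^s\in Y$. Conjecture $[e,V_{e,t}]$ for the largest $t\le k$ such that $\nu$ is active at stage $t$ and $q_t^s\notin Y$.

**Claim 3.** Suppose a basic-legal play for a member of $\mathcal L_T$ ends in $s$. Then the conjectures converge to the target, except possibly when the target is $[e,V(\nu,u,t)]$ for a node $\nu$ of sign $s$ which stays active forever.

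**Proof of Claim.** If the target is $[e,C_j]$, its side $s$ has no label with superscript $-s$ and exactly one label $z_i$. So (R2) eventually applies and is correct.

Let the target be $[e,V_{e,t}]$, where $V_{e,t}=V(\nu,u,t)$. If $\nu$ has sign $-s$, the labels $q_j^{-s}$ on side $s$ are those with $j\in\{u,t\}$. So (R1) converges to $t$. If $\nu$ has sign $s$, only (R3) applies, and it finds $\nu$ in the limit. Among the finitely many stages $j$ at which $\nu$ is active, $q_j^s$ remains unseen on side $s$ exactly for $j\in\{u,t\}$. So (R3) converges to $t$. □

**Verification of (a).** After finding $e$, the learner switches to $-$ if a node of sign $+$ stays active forever in column $e$. Otherwise it keeps requesting $+$. At most one node stays active forever, so the exception in Claim 3 does not arise.

**Verification of (b).** In each round $k$ after $e$ has been found, let $s$ be the current request and $\nu$ the node active at stage $k$. The learner switches iff $\nu$ has sign $s$ and

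$$\{\mu: p_\mu^s\text{ has been seen on side }s\}=\{\mu:\mu\sqsubseteq\nu\}.\tag{2}$$

Consider two consecutive switches from $+$ to $-$, made with active nodes $\nu$ and $\nu'$. The set of labels seen only grows, so $\nu\sqsubseteq\nu'$. Between them lies a switch at a stage at which a node of sign $-$ is active. No node becomes active twice, so $\nu\ne\nu'$. Infinitely many switches would thus give an infinite branch of $T$.

Hence every legal play ends in some sign $s$. In the exceptional case of Claim 3, equation (2) would hold in almost all rounds, and the learner would switch again. So that case does not arise, and the learner succeeds. ∎

The *index set* of a criterion is the set of programs which decide an indexed family belonging to it.

**Corollary 5.4** *The index sets of $\mathbf{BasicSw_*Ex}$, $\mathbf{BasicSwEx}$, $\mathbf{NewSw_*Ex}$ and $\mathbf{NewSwEx}$ are $\Pi^1_1$-complete. Thus none of these criteria is characterized by an arithmetical, or even a $\Sigma^1_1$, condition on indexed families.*

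**Proof.** Totality, legality of a play, finiteness of its switches and convergence to a correct index are all arithmetical. Learnability says that there is a program for a learner such that a condition built from these holds for all members and all plays. It is therefore $\Pi^1_1$.

For each $\Pi^1_1$ set $S$ there are uniformly computable trees $T_x$ such that $x\in S$ iff $T_x$ is well-founded [13, Chapter 16]. Each of the four criteria lies between $\mathbf{BasicSw_*Ex}$ and $\mathbf{NewSwEx}$. By Theorem 5.3(b,c), the map $x\mapsto\mathcal L_{T_x}$ reduces $S$ to each index set. ∎

Well-founded computable trees have arbitrarily large recursive ranks. So parts (a), (b) and (d) of Theorem 5.3 also show that computability alone can raise the number of switches beyond any recursive ordinal.

**Corollary 5.5** *For every notation $\alpha$ there is an indexed family in $\mathbf{BasicSw_1Id}\cap\mathbf{BasicSw_*Ex}$ which is not in $\mathbf{RestartSw}_\alpha\mathbf{Ex}$.*

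## 6 Conclusion

For arbitrary learners, all switching criteria of Jain and Stephan are described by tell-tales. With finitely many switches, the restart protocol needs a tell-tale of some sign for each language. The newtext protocol also needs the signs to be compatible with inclusion. The basic protocol needs, after an initial phase without loss, a version of that condition which tolerates finite differences. Iterating the tell-tale conditions gives the exact ordinal number of switches.

Computable learners behave differently. They gain from infinitely many switches under every protocol, and they may need transfinite counters where an arbitrary learner needs one switch. Among the three criteria with finitely many switches, only the restart criterion has an arithmetical characterization on indexed families. We have not characterized computable learning with a fixed ordinal bound, and it would be interesting to know whether Definition 4.1 has an effective form which does so.

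## References

[1] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] Achilles Beros. Learning theory in the arithmetic hierarchy. *The Journal of Symbolic Logic*, 79:908–927, 2014. arXiv:1302.7069.

[3] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[4] Moses Charikar, Chirag Pabbaraju and Ambuj Tewari. A characterization of list language identification in the limit. In *Proceedings of the Thirty-Ninth Conference on Learning Theory*, PMLR 336, pages 1022–1053, 2026.

[5] Rūsiņš Freivalds and Carl Smith. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271, 1993.

[6] Mark Fulk and Sanjay Jain. Learning in the presence of inaccurate information. *Theoretical Computer Science*, 161:235–261, 1996.

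[7] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] Valentina Harizanov and Frank Stephan. On the learnability of vector spaces. *Journal of Computer and System Sciences*, 73:109–122, 2007.

[9] Sanjay Jain and Frank Stephan. Learning by switching type of information. *Information and Computation*, 185:89–104, 2003.

[10] Xiaoyu Li, Andi Han, Jiaojiao Jiang and Junbin Gao. Contrastive identification and generation in the limit. arXiv:2605.06211, 2026.

[11] Wei Luo and Oliver Schulte. Mind change efficient learning. *Information and Computation*, 204:989–1011, 2006.

[12] Daniel Osherson, Michael Stob and Scott Weinstein. *Systems that Learn*. MIT Press, 1986.

[13] Hartley Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
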